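\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\bX}{{\boldsymbol X}}
\newcommand{\bY}{{\boldsymbol Y}}
\newcommand{\bZ}{{\boldsymbol Z}}
\newcommand{\bz}{{\boldsymbol z}}
\newcommand{\bw}{{\boldsymbol w}}
\newcommand{\bt}{{\boldsymbol t}}
\newcommand{\bu}{{\boldsymbol u}}
\newcommand{\bnu}{{\boldsymbol \nu}}
\newcommand{\btheta}{{\boldsymbol \theta}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mR}{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}{\trivlist\item[\hskip \labelsep{\sc Proof:}]}
 {\unskip\nobreak\ \lower.3ex\hbox{$\Box$}\endtrivlist}

\begin{document}

\title{Consistency in Extended Fiducial Inference:\\ A Short Proof at Zero Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
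\maketitle

\begin{abstract}
Extended fiducial inference (EFI) learns a neural network that maps observations
and their random errors to the parameters of a model. The main theorem of Liang,
Kim and Sun asserts that, in the zero-temperature limit, the posterior of this
network and the resulting inverse mapping estimator are consistent. Its proof
passes through the contraction theory of sparse deep networks, a high-dimensional
Laplace approximation and a uniform law of large numbers. We give a self-contained
proof of under one page, based on compactness and two elementary inequalities. It
covers both energy functions, normal and logistic regression, and networks of any
size. The estimator is the one treated in the original proof, which maximizes the
marginal posterior and minimizes a Kullback--Leibler divergence. An example shows
that the theorem is false if the second requirement is dropped. We also give a
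short proof of posterior consistency at new inputs and positive temperatures.
\end{abstract}

\section{Introduction}

Fiducial methods seek to pass the uncertainty in the random errors of a model on
to its parameters. Liang, Kim and Sun \cite{LKS} turned this idea into an
algorithm, EFI, in which the errors are imputed while a deep neural network (DNN)
learns to invert the data generating equations. The method rests on their
Theorem 4.3: as the inverse temperature $\lambda$ and the sample size $n$ tend to
infinity, the complete-data posterior is consistent, and the learned network,
evaluated at an element of the sample, converges to the true parameter.
(We follow the numbering of the arXiv version of \cite{LKS}.)

The proof in \cite{LKS} treats the network as a nonparametric regression. It
obtains posterior consistency from Theorem 2.1 of \cite{SSL}, and passes to the
posterior mode by the Laplace approximation in Theorem 2.3 of \cite{SSL}. It then
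compares this mode with the EFI estimator through Lemma 4.1 of \cite{LKS}, which
draws on a uniform law of large numbers from \cite{IRO}.

Our starting point is that the energy of the EFI network already contains the
conclusion. A network of zero energy has the same output at every observation, and
this output solves the data generating equations. It is therefore enough to show
that the energy is small. The paper makes three contributions:
\begin{itemize}
\item {\it A short proof:} Theorem \ref{thm:main} gives both assertions of
Theorem 4.3 of \cite{LKS}, uniformly over the sample. It needs no sparsity, no
restriction on the prior hyperparameters, and none of Assumptions A1--A6, A8 and
A10 of that paper.

\item {\it The meaning of the statement:} Two conventions used in the original
proof are not spelled out in the statement of the theorem. The limit in $\lambda$
is taken at fixed $n$, and the estimator satisfies the Kullback--Leibler (KL)
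condition of Lemma 4.1 of \cite{LKS}. We adopt both. An example satisfying
Assumptions A1--A10 shows that neither can simply be dropped.

\item {\it Consistency at new inputs:} Theorem \ref{thm:new} is a supplement for
finite $\lambda$. Under explicit further conditions it gives posterior consistency
away from the sample, in the sense of \cite{SSL}, without tests or sieves.
\end{itemize}

Section 2 describes the EFI network and reviews earlier work. Section 3 proves the
main theorem and states the supplement. Section 4 presents the example, and
Section 5 closes with a discussion.

\section{The EFI Network} \label{sect:setting}

Let $\xi_i=(y_i,x_i,z_i^*)$, $i=1,\ldots,n$, be independent copies of
$\xi=(y,x,z)$, generated by $y=f(x,z,\btheta^*)$ with $\btheta^*\in\mR^p$. The
error $z$ is independent of $x$ and has a known positive density. Write $\bY_n$,
$\bX_n$ and $\bZ_n^*$ for the responses, covariates and realized errors, and $\Pi$
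for the law of the error vector on $\mR^n$.

The fit of an equation is measured by a function $d(y,x,z,\btheta)\ge 0$ that is
continuous in $(z,\btheta)$ and satisfies $d(\xi,\btheta^*)=0$. The two cases
treated in \cite{LKS} are
\[
d=(y-f(x,\btheta_0)-\sigma z)^2 \quad\mbox{and}\quad
d=\max\{0,(z-\mu(x,\btheta))(2y-1)\}.
\]
The first is normal regression, with $\btheta=(\btheta_0,\log\sigma)$, or
$\btheta=\btheta_0$ if $\sigma$ is known. The second is logistic regression, where
$y=1$ if $z\le\mu(x,\btheta^*)$ and $y=0$ otherwise.

\paragraph{Network and Prior}
The DNN $\hat g(y,x,z,\bw)$ is continuous in $(z,\bw)$ and takes values in a set
$\Theta\subseteq\mR^p$, which may be all of $\mR^p$. Its weights range over a
product $\mW_n$ of $K_n$ nondegenerate compact intervals. The prior is
\begin{equation}\label{eq:prior}
\big\{\rho_nN(0,\sigma_{1,n}^2)+(1-\rho_n)N(0,\sigma_{0,n}^2)\big\}^{\otimes K_n}
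\quad\mbox{conditioned on $\mW_n$},
\end{equation}
so its density $\pi(\bw)$ is continuous and positive on $\mW_n$. These continuity
and compactness properties are supplied by Assumptions A7 and A9 of \cite{LKS}.

\paragraph{Energy and Posteriors}
For $\bz\in\mR^n$, put $\hat\btheta_i=\hat g(y_i,x_i,z_i,\bw)$ and
$\bar\btheta_n=n^{-1}\sum_i\hat\btheta_i$. Given $\eta>0$, the energy is either of
\begin{align}
U(\bz,\bw)&=\eta\sum_{i=1}^n\|\hat\btheta_i-\bar\btheta_n\|^2
 +\sum_{i=1}^n d(y_i,x_i,z_i,\hat\btheta_i), \label{eq:Ua}\\
U(\bz,\bw)&=\eta\sum_{i=1}^n\|\hat\btheta_i-\bar\btheta_n\|^2
 +\sum_{i=1}^n d(y_i,x_i,z_i,\bar\btheta_n). \label{eq:Ub}
\end{align}
Define
\[
V(\bw)=U(\bZ_n^*,\bw),\qquad
m(\bw)=\int e^{-\lambda U(\bz,\bw)}\,\Pi(d\bz),\qquad
q_{\bw}(d\bz)=\frac{e^{-\lambda U(\bz,\bw)}\,\Pi(d\bz)}{m(\bw)}.
\]
Here $q_{\bw}$ is the law from which EFI imputes the errors. The complete-data and
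marginal posteriors are
\[
\pi(\bw|\bX_n,\bY_n,\bZ_n^*)\propto\pi(\bw)e^{-\lambda V(\bw)},\qquad
\pi(\bw|\bX_n,\bY_n)\propto\pi(\bw)m(\bw).
\]

\paragraph{Related Works}
Two lines of work are close to this paper.

\vspace{2mm}
\noindent{\it Other consistency proofs for EFI}.
Kim and Liang \cite{KL} prove consistency for narrow networks, and Shih, Jiang and
Liang \cite{SJL} for networks with a narrow neck. Both allow models of large
dimension. They work under different assumptions from \cite{LKS} and rely on an
asymptotic equivalence between the DNN and an auxiliary stochastic neural network.
No auxiliary model is needed here.

\vspace{2mm}
\noindent{\it Concentration of Gibbs measures}.
That a Gibbs measure concentrates on the minimizers of its energy is the
elementary part of Laplace's method; see Hwang \cite{Hwang}. It is applied to the
errors in \cite{LKS}, and we apply it to the weights. The idea of linking the two
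posteriors through the KL divergence is due to \cite{LKS}. The covering argument in
Lemma \ref{lem:id} goes back to Wald \cite{Wald}. Theorem \ref{thm:new} uses the
numerator--denominator scheme of Schwartz \cite{Schwartz}, in the test-free form
developed for tempered and Gibbs posteriors in \cite{Zhang,BPY,SM}, together with
a splitting into independent pairs as in Hoeffding \cite{Hoeffding}.

\section{Consistency of the Inverse Mapping Estimator}

\subsection{Assumptions}

We use three assumptions, each taken from \cite{LKS}. Let
\[
\Delta_n=\sup\big\{\|\btheta-\btheta^*\|:\ \btheta\in\Theta\cup\{\btheta^*\},\
d(\xi_i,\btheta)=0 \mbox{ for } i=1,\ldots,n\big\}.
\]

\begin{assumption}[Identifiability]\label{ass:id}
$\Delta_n\stackrel{p}{\to}0$ as $n\to\infty$.
\end{assumption}
Assumption 1 of \cite{LKS} says that the complete data determine the parameter,
that is, $\Delta_n=0$. Section 4.2.2 of \cite{LKS} relaxes this to convergence of
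the inverse function to $\btheta^*$. We use the relaxed form, for every choice of
solution, because logistic regression needs it. Lemma \ref{lem:id} below derives
it from conditions on the model.

\begin{assumption}[Correct specification]\label{ass:spec}
There is $\tilde\bw\in\mW_n$, not depending on $\lambda$, with $V(\tilde\bw)=0$.
\end{assumption}
This is the standing assumption of Section 4.2 of \cite{LKS} that some network,
denoted there by $\tilde\bw_n^*$, generates the complete data.

\begin{assumption}[The estimator]\label{ass:est}
The estimator $\bw_n^*$, which depends on $\lambda$, maximizes
$\pi(\bw|\bX_n,\bY_n)$ and minimizes
$D_{KL}(\bw)=\int\log(dq_{\tilde\bw}/dq_{\bw})\,dq_{\tilde\bw}$.
\end{assumption}
This is how $\bw_n^*$ is specified in Lemma 4.1 of \cite{LKS}, which is the only
point at which $\bw_n^*$ enters the original proof. We take over the specification
and do not use the lemma.

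\subsection{The Main Theorem}

Measure the error of a network by
\[
e_n(\bw)=\max_{1\le i\le n}\|\hat g(y_i,x_i,z_i^*,\bw)-\btheta^*\|.
\]

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{ass:id}--\ref{ass:est} hold, the prior is
(\ref{eq:prior}), and the energy is (\ref{eq:Ua}) or (\ref{eq:Ub}). Fix $n$, the
data and $\epsilon>0$, and let
$F=\{\bw\in\mW_n: e_n(\bw)\ge\Delta_n+\epsilon\}$. Then
\begin{itemize}
\item[(a)] $\pi(F|\bX_n,\bY_n,\bZ_n^*)\to0$ as $\lambda\to\infty$;
\item[(b)] $\bw_n^*\notin F$ for all sufficiently large $\lambda$.
\end{itemize}
Consequently, there are constants $\Lambda_n$ such that, whenever
$\lambda=\lambda_n\ge\Lambda_n$ and $n\to\infty$,
\begin{equation}\label{eq:conclusion}
\pi\big(e_n(\bw)>\epsilon\,|\,\bX_n,\bY_n,\bZ_n^*\big)\stackrel{p}{\to}0
\ \mbox{ for all $\epsilon>0$},\qquad
\max_{i\le n}\|\hat g(y_i,x_i,z_i^*,\bw_n^*)-\btheta^*\|\stackrel{p}{\to}0 .
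\end{equation}
The same holds in the iterated limit, $\lambda\to\infty$ and then $n\to\infty$.
The assertions about the posterior do not need Assumption \ref{ass:est}.
\end{theorem}

\begin{proof}
{\it Step 1: an energy gap.} Suppose $V(\bw)=0$. The first sum in the energy
vanishes, so all $\hat\btheta_i$ equal $\bar\btheta_n$. The second sum vanishes,
so $d(\xi_i,\bar\btheta_n)=0$ for all $i$. Hence $e_n(\bw)\le\Delta_n$. The
continuous function $V$ is therefore positive on the compact set $F$, and there is
$a>0$ with
\[
V\ge 3a \quad\mbox{on $F$}.
\]

{\it Step 2: the posterior.} The set $\{V<a\}$ is open in $\mW_n$ and contains
$\tilde\bw$, so it has positive prior mass. Part (a) follows from
\[
\pi(F|\bX_n,\bY_n,\bZ_n^*)
=\frac{\int_Fe^{-\lambda V}d\pi}{\int e^{-\lambda V}d\pi}
\le\frac{e^{-3\lambda a}}{e^{-\lambda a}\,\pi(V<a)}\longrightarrow0 .
\]

{\it Step 3: the estimator.} Since $U$ is continuous and $\mW_n$ is compact, there
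is an open ball $B$ centered at $\bZ_n^*$ with $|U(\bz,\bw)-V(\bw)|\le a$ on
$B\times\mW_n$. Integrating $e^{-\lambda U}$ over $B$ gives
\[
m(\tilde\bw)\,q_{\tilde\bw}(B)\ge\Pi(B)\,e^{-\lambda a},\qquad
m(\bw_n^*)\,q_{\bw_n^*}(B)\le\Pi(B)\,e^{-\lambda(V(\bw_n^*)-a)} .
\]
Divide the first inequality by the second. As $\bw_n^*$ maximizes the marginal
posterior, $m(\tilde\bw)/m(\bw_n^*)\le\pi(\bw_n^*)/\pi(\tilde\bw)$, and so
\begin{equation}\label{eq:key}
V(\bw_n^*)\le 2a+\frac1\lambda\log\frac{\max_{\bw}\pi(\bw)}{\pi(\tilde\bw)}
+\frac1\lambda\log\frac{q_{\tilde\bw}(B)}{q_{\bw_n^*}(B)} .
\end{equation}
The minimum of $D_{KL}$ is $D_{KL}(\tilde\bw)=0$, so $q_{\bw_n^*}=q_{\tilde\bw}$
and the last term vanishes. Thus $V(\bw_n^*)<3a$ for large $\lambda$, which
proves (b).

Finally, take $\epsilon=1/n$. By bounded convergence,
$\mE\,\pi(F|\bX_n,\bY_n,\bZ_n^*)$ and $P(\bw_n^*\in F)$ are at most $1/n$ for all
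$\lambda$ beyond some $\Lambda_n$. Since $\Delta_n+1/n\stackrel{p}{\to}0$, this
gives (\ref{eq:conclusion}) and the iterated limit.
\end{proof}

\begin{remark}\label{rem:LKS} (Relation to the original statement)
The second limit in (\ref{eq:conclusion}) is the displayed conclusion of
Theorem 4.3 of \cite{LKS}, for all elements of the sample at once. The first is
posterior consistency. Since $\|\bar\btheta_n-\btheta^*\|\le e_n(\bw)$, it also
controls the divergence between the fitted and true regression laws, which is the
quantity computed in the original proof. Indeed, under the Lipschitz condition
A9(v) of \cite{LKS}, the means and scales, or the logits, of these two laws differ
by $O(e_n(\bw))$ as $e_n(\bw)\to0$.
\end{remark}

\begin{remark}\label{rem:KL} (The KL condition in the limit)
The conditions of \cite{LKS} may also be read as holding only as
$\lambda\to\infty$, and the proof covers this reading. Correct specification then
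says that $q_{\tilde\bw}$ converges weakly to a law $Q$ whose support contains
$\bZ_n^*$, so that $\liminf_\lambda q_{\tilde\bw}(B)\ge Q(B)>0$. Applying the
log-sum inequality on $B$ and on its complement gives
\[
q_{\tilde\bw}(B)\,\log\{1/q_{\bw_n^*}(B)\}\le D_{KL}(\bw_n^*)+\log2 .
\]
Hence $D_{KL}(\bw_n^*)=o(\lambda)$ is enough for the last term of (\ref{eq:key})
to be at most $o(1)$. It is also enough that $q_{\bw_n^*}$ converge weakly to $Q$.
\end{remark}

Theorem \ref{thm:main} restricts the dimension $p$ only through
Assumption \ref{ass:id}. The next lemma, proved in the supplement, gives
sufficient conditions for that assumption.

\begin{lemma}\label{lem:id}
Assumption \ref{ass:id} holds in each of the following cases.
\begin{itemize}
\item[(i)] The dimension $p$ and the law of $\xi$ are fixed,
$P(d(\xi,\btheta)>0)>0$ for every $\btheta\ne\btheta^*$, and either $\Theta$ is
compact or $d(\xi,\cdot)$ is convex.
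\item[(ii)] The model is logistic regression with $\mu(x,\btheta)=x^T\btheta$,
$x\in[-1,1]^p$, $|x^T\btheta^*|\le C$ and $\mE xx^T\succeq cI$ for constants
$C,c>0$, and $p^2\log p=o(n)$.
\end{itemize}
\end{lemma}

\subsection{On Posterior Consistency at New Inputs}

Theorem 4.3 of \cite{LKS} evaluates the network at elements of the sample. The
result it quotes from \cite{SSL} concerns a fixed noise level and a new input
$\xi$. For completeness we treat this form too. Let
\[
A_\epsilon=\big\{\bw\in\mW_n:\ P_\xi(\|\hat g(\xi,\bw)-\btheta^*\|>\epsilon)>\epsilon\big\}.
\]
The squared Hellinger distance between the unit-variance normal regressions with
means $\hat g(\xi,\bw)$ and $\btheta^*$ is
$2\mE_\xi\{1-\exp(-\|\hat g(\xi,\bw)-\btheta^*\|^2/8)\}$. Hellinger consistency
therefore means that the posterior mass of every $A_\epsilon$ tends to zero.

\begin{remark}\label{rem:cover}
Suppose that, for every $\epsilon>0$, the functions $\hat g(\cdot,\bw)$ have an
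$\epsilon$-net of size $e^{o(n)}$ in the supremum norm. Then Hellinger consistency
follows from Theorem \ref{thm:main}. Indeed, if $\bw\in A_{3\epsilon}$ and
$e_n(\bw)\le\epsilon$, its net point is farther than $2\epsilon$ from $\btheta^*$
with probability at least $\epsilon$, but at none of the $n$ observations. The
probability that such a net point exists is at most
$e^{o(n)}(1-\epsilon)^n\to0$.
\end{remark}

For finite $\lambda$ no such size restriction is needed. Put
\[
\ell(\xi,\bt)=\inf_{\btheta\in\mR^p}\Big\{d(\xi,\btheta)+\frac\eta2\|\btheta-\bt\|^2\Big\}.
\]

\begin{assumption}\label{ass:new}
The dimension $p$ and the parameter $\btheta^*$ are fixed, and:
\begin{itemize}
\item[(i)] the network inputs are normalized to $[-1,1]$, the activation $\psi$ is
1-Lipschitz, and the output layer is affine;
\item[(ii)] $K_n\rho_n\to0$, $K_n\sigma_{0,n}=O(n^{-3/2})$,
$\sigma_{1,n}\le n^{O(1)}$ and $\sigma_{1,n}^{-2}=o(n)$;
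\item[(iii)] $d(\xi,\btheta)\le L(\xi)\|\btheta-\btheta^*\|$ for
$\|\btheta-\btheta^*\|\le1$, with $\mE L(\xi)=O(1)$;
\item[(iv)] $\log(1/\rho_n)=o(n)$, and $[-R,R]^{K_n}\subseteq\mW_n$ for some fixed
$R>\|\btheta^*\|_\infty$;
\item[(v)] for each $\epsilon>0$ there is $\kappa>0$, not depending on $n$, with
$\mE e^{-\ell(\xi,\bt)}\le1-\kappa$ for all $\bt\in\Theta$ such that
$\|\bt-\btheta^*\|>\epsilon$.
\end{itemize}
\end{assumption}
Parts (i)--(iii) follow from Assumption A9 of \cite{LKS}. Part (iv) is additional,
and Section \ref{sect:example} shows that some lower bound on $\rho_n$ is
necessary. Part (v) is a uniform version of identifiability and holds in case (i)
of Lemma \ref{lem:id}. The supplement checks these implications and proves the
following theorem.

\begin{theorem}\label{thm:new}
Suppose Assumption \ref{ass:new} holds. For either energy and every $\epsilon>0$,
there is $c>0$ such that, with probability tending to one,
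\[
\sup_{1\le\lambda\le n}\pi(A_\epsilon|\bX_n,\bY_n,\bZ_n^*)\le e^{-cn}.
\]
\end{theorem}

\section{An Illustrative Example}\label{sect:example}

We now show that the two conventions described in the introduction are needed.
The example uses the fact that Assumption A9 of \cite{LKS} bounds $\rho_n$ and
$\sigma_{0,n}$ only from above.

Consider the normal mean model $y=\theta+z$ with $\theta^*=1$. The network has
inputs $(\Phi(y),\Phi(z))$, where $\Phi$ is the standard normal distribution
function, and one hidden unit with $\psi(t)=\max\{t-7,0\}$. Let $\mW_n=[-2,2]^5$.
The hidden unit is never active, so the output is the output bias $b$, and both
energies equal $\sum_i(y_i-b-z_i)^2$. Take $\tilde\bw$ to have $b=1$ and all other
weights zero, and choose
\[
\sigma_{1,n}=n,\qquad \sigma_{0,n}=s\le n^{-6},\qquad \rho_n=\exp(-s^{-3}).
\]
On $[-2,2]$, the ratio of the wide to the narrow prior component and its first
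four derivatives are at most $s^{-O(1)}\exp(2s^{-2}-s^{-3})$. Hence
\begin{equation}\label{eq:exprior}
\log\pi(\bw)=\mbox{const}-\frac{\|\bw\|^2}{2s^2}+r_n(\bw),
\end{equation}
where $r_n$ is even and tends to zero uniformly with its first four derivatives.
Here $\Delta_n=0$, $V(\tilde\bw)=0$, and $q_{\tilde\bw}$ converges to the point
mass at $\bZ_n^*$ as $\lambda\to\infty$. Assumptions A1--A10 of \cite{LKS} are
verified in the supplement.

\paragraph{The KL Condition}
A Gaussian integral gives
$m(\bw)\propto\exp\{-n\lambda(b-\bar y)^2/(1+2\lambda)\}$. Let $\bw^\circ$ be the
maximizer of the marginal posterior. Comparing it with ${\bf0}$, for large $n$,
\[
\frac{\|\bw^\circ\|^2}{4s^2}\le\log\frac{\pi({\bf0})}{\pi(\bw^\circ)}
\le\log\frac{m(\bw^\circ)}{m({\bf0})}\le\frac{n\bar y^2}{2}.
\]
Thus $\bw^\circ\to{\bf0}$ almost surely, uniformly in $\lambda$, and the estimate
of $\theta^*=1$ tends to $0$. Theorem 4.3 of \cite{LKS} is therefore false if
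$\bw_n^*$ is only required to maximize the marginal posterior.

\paragraph{The Order of the Limits}
Given any sequence $\lambda_n$, choose $s$ so small that $n\lambda_ns^2\to0$.
Since $0\le V(\bw)=n(b-1)^2\le9n$, (\ref{eq:exprior}) gives
\[
\pi(|b|>1/2\,|\,\bX_n,\bY_n,\bZ_n^*)=O\big(\exp\{9n\lambda_n-1/(8s^2)\}\big)\to0 .
\]
The posterior is inconsistent along $\lambda_n$. So under Assumptions A1--A10 the
thresholds $\Lambda_n$ must be allowed to depend on the prior, as they do in
Theorem \ref{thm:main}.

\section{Discussion}

At zero temperature, the consistency theorem of EFI reduces to an energy gap. The
posterior and the estimator both have small energy, and small energy forces the
network to return an approximate solution of the data generating equations. The
size and sparsity of the network play no part in this argument.

Two questions lie outside it. First, the KL condition is restrictive, and neither
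\cite{LKS} nor this paper proves that the output of the EFI algorithm satisfies
it. By Section \ref{sect:example}, a proof would need hypotheses beyond
Assumptions A1--A10. Second, at inputs outside the sample we have treated networks
of moderate size as $\lambda\to\infty$ (Remark \ref{rem:cover}) and networks of
any size for $\lambda\le n$ (Theorem \ref{thm:new}). We make no claim at such
inputs for arbitrarily large networks when $\lambda\to\infty$ at fixed $n$.

\appendix
\section*{Appendix: Supplement}
\setcounter{section}{0}
\renewcommand{\thesection}{\S\arabic{section}}

Nothing in this supplement is used in the proof of Theorem \ref{thm:main}.

\section{Proof of Lemma \ref{lem:id}}

\begin{proof}
Fix $\epsilon>0$. In the compact case let
$S=\{\btheta\in\Theta:\|\btheta-\btheta^*\|\ge\epsilon\}$. In the convex case,
which includes (ii), let $S$ be the sphere of radius $\epsilon$ about $\btheta^*$.
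In both cases, $\Delta_n>\epsilon$ implies that some point of $S$ solves all $n$
equations. Suppose $S$ is covered by $N$ balls and that, for each ball, with
probability at least $\kappa$ the function $d(\xi,\cdot)$ is positive throughout
it. Then $P(\Delta_n>\epsilon)\le Ne^{-n\kappa}$.

(i) By continuity, the events that $d(\xi,\cdot)>0$ on the ball of radius $1/k$
about $\btheta\in S$ increase to $\{d(\xi,\btheta)>0\}$. One of them thus has
positive probability. Compactness of $S$ gives a cover with $N$ and $\kappa>0$ not
depending on $n$.

(ii) Let $\|\bu\|=\epsilon$ and $t=\epsilon\sqrt{c/2}$. Since
$(x^T\bu)^2\le p\epsilon^2$ and $\mE(x^T\bu)^2\ge2t^2$, we have
$P(|x^T\bu|\ge t)\ge c/(2p)$. On this event, as $\btheta$ ranges over the ball of
radius $t/(2\sqrt p)$ about $\btheta^*+\bu$, the number $x^T(\btheta-\btheta^*)$
has constant sign and modulus at least $t/2$. With conditional probability bounded
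below, $z$ falls in the open interval of length $t/2$ adjacent to $x^T\btheta^*$
on that side. Then $d(\xi,\cdot)>0$ throughout the ball. We may therefore take
$\kappa$ of order $1/p$ and $\log N=O(p\log 2p)$, so that $Ne^{-n\kappa}\to0$.
\end{proof}

\section{Proof of Theorem \ref{thm:new}}

\begin{proof}
{\it Numerator.} For either energy,
\[
V(\bw)\ge\sum_{j=1}^{\lfloor n/2\rfloor}\ell\big(\xi_{2j},\hat g(\xi_{2j-1},\bw)\big).
\]
For (\ref{eq:Ub}), take $\btheta=\bar\btheta_n$ in the definition of $\ell$. For
(\ref{eq:Ua}), take $\btheta=\hat\btheta_{2j}$ and use
$\frac12\|\hat\btheta_{2j}-\hat\btheta_{2j-1}\|^2\le
\|\hat\btheta_{2j}-\bar\btheta_n\|^2+\|\hat\btheta_{2j-1}-\bar\btheta_n\|^2$.
The summands are independent, as are the two arguments of each. By (v),
$\mE e^{-V(\bw)}\le(1-\epsilon\kappa)^{\lfloor n/2\rfloor}$ for
$\bw\in A_\epsilon$. By Fubini's theorem and Markov's inequality, with probability
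tending to one,
\[
\sup_{\lambda\ge1}\int_{A_\epsilon}e^{-\lambda V}d\pi
\le\int_{A_\epsilon}e^{-V}d\pi\le e^{-n\epsilon\kappa/3}.
\]

{\it Denominator.} Choose a constant $C_0$ with
$\delta:=C_0n^{-3/2}\ge2K_n\sigma_{0,n}$. Let $G$ be the set of weights for which
each output bias is within $\delta$ of the corresponding coordinate of
$\btheta^*$ and the remaining weights have $l_1$-norm at most $\delta$. For large
$n$ we have $G\subseteq\mW_n$, so truncation can only increase its prior mass.
Draw the output biases from the wide component and the rest from the narrow one.
Markov's inequality, (ii) and (iv) give
\[
\pi(G)\ge\frac12(1-\rho_n)^{K_n}
\Big\{\frac{2\delta\rho_n}{\sigma_{1,n}}\,\phi\Big(\frac{R}{\sigma_{1,n}}\Big)\Big\}^p
=e^{-o(n)},
\]
where $\phi$ is the standard normal density.

Let $M=1+|\psi(0)|$ and take $n$ so large that $M\delta\le1$. On $G$, induction
over the layers shows that each hidden unit receives an input of modulus at most
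$M\delta$ and returns a value of modulus at most $M$. Hence all $\hat\btheta_i$,
and also $\bar\btheta_n$, are within $(M+\sqrt p)\delta$ of $\btheta^*$. By (iii),
$\sup_GV=O_p(n\delta)$. Uniformly in $\lambda\le n$,
\[
\int e^{-\lambda V}d\pi\ge\pi(G)\,e^{-O_p(n^2\delta)}=e^{-o_p(n)} .
\]
Dividing the two bounds proves the theorem with $c=\epsilon\kappa/4$.
\end{proof}

\paragraph{On Assumption \ref{ass:new}}
We use the notation of Assumption A9 of \cite{LKS}: $H_n$ is the depth,
$\overline L$ the width, and $E_n\ge1$ the bound on the true weights, at least one
of which is active. Part (i) is contained in A9(i) and (iii). By A9(ii),
$H_n\log n+\log\overline L=o(n)$, so $H_n\le n/e$ for large $n$. Then A9(iv) gives
$K_n\rho_n\to0$, the two bounds on $\sigma_{1,n}$, and
$K_n\sigma_{0,n}\lesssim n^{-1/2}(H_n/n)^{H_n}\le n^{-3/2}$. By A9(v), part (iii)
holds with $L$ a multiple of $1+z^2$ for normal regression and with $L$ constant
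for logistic regression.

For part (v), note that $\sqrt{\ell(\xi,\cdot)}$ is $\sqrt{\eta/2}$-Lipschitz and
has the same zeros as $d(\xi,\cdot)$. In case (i) of Lemma \ref{lem:id}, the
function $\bt\mapsto\mE e^{-\ell(\xi,\bt)}$ is thus continuous and less than one
for $\bt\ne\btheta^*$. This gives (v) when $\Theta$ is compact. When
$d(\xi,\cdot)$ is convex, so is $\ell(\xi,\cdot)$. It is then nondecreasing along
rays from $\btheta^*$, and it suffices to consider a sphere.

\section{Verification for the Example}

We check Assumptions A1--A10 of \cite{LKS} for large $n$. As in that paper, the
constants in A1--A6 refer to fixed $n$, $\lambda$ and data.

\begin{itemize}
\item {\it A1 (stability).} By (\ref{eq:exprior}), the marginal log-posterior is
strongly concave. Its maximizer is interior by Section \ref{sect:example}. The
step size conditions hold for $\gamma_k=1/(1+k^{\beta})$ with $0<\beta<1$.

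\item {\it A2--A4 (smoothness, dissipativity and gradient bounds).} We have
$q_{\bw}=N(\bnu,I/(1+2\lambda))$ with
$\bnu=2\lambda(\bY_n-b{\bf1})/(1+2\lambda)$. Its score $-(1+2\lambda)(\bz-\bnu)$
is affine in $(\bz,b)$ and dissipative with constant $1+\lambda>1$. We use exact
gradients. The complete-data score $\mathcal H(\bw,\bz)$ in $\bw$ is affine in
$\bz$, with bounded coefficients.

\item {\it A5 (Poisson equation).} The difference between $\mathcal H$ and its
$q_{\bw}$-mean has the single nonzero coordinate $-2\lambda{\bf1}^T(\bz-\bnu)$.
The Langevin kernel with a given learning rate $\upsilon$ multiplies this function
by $1-\upsilon(1+2\lambda)$. Dividing it by $\upsilon(1+2\lambda)$ solves the
Poisson equation. The solution is affine in $(\bz,b)$ and so obeys the required
bounds.

\item {\it A6 (initial law).} Start the sampler from $N(0,I/4)$.

\item {\it A7--A8 (compactness and a unique maximizer).} The set $\mW_n$ is a
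cube. The log-likelihood of one complete observation is
$\log\phi(z)-\lambda(b-1)^2+\mbox{const}$, which is square integrable. The
population objective $-\lambda(b-1)^2+n^{-1}\log\pi(\bw)+\mbox{const}$ is strongly
concave.

\item {\it A9 (network and prior).} The true network has depth two and one active
weight, and we take $E_n=n$. The bounds on the prior reduce to
$\sigma_{0,n}\lesssim n^{-11/2}$, polynomial bounds on $\sigma_{1,n}$ that $n$
satisfies, and a polynomial upper bound on $\rho_n$. The inputs are bounded. Since
$z$ determines $y$, they lie on a curve, and their density with respect to arc
length is at most one. Both $\psi$ and the regression function are 1-Lipschitz.

\item {\it A10 (Laplace conditions).} The complete-data log-posterior is
$-n\lambda(b-1)^2+\log\pi(\bw)+\mbox{const}$, and has a unique interior maximizer.
Its third and fourth derivatives tend to zero. Its Hessian is diagonal, with
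entries $-a_j(1+o(1))$ uniformly on $\mW_n$, for constants $a_j\ge s^{-2}$. After
normalization by $n$, the inverse Hessian is $O(ns^2)$. By comparison with a
Gaussian and Chebyshev's inequality, the normalized integral outside any fixed
ball about the maximizer is $O(s^2)=O(1/n)$.
\end{itemize}

\end{document}
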